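# How Many Acknowledgments Do State-Secrecy Codes Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-Secrecy Codes hide the state of an unstable linear plant from an eavesdropper, at the price of one acknowledgment per received packet. We determine how much of this feedback is necessary. The sensor measures the state directly, packets are real vectors of any length, there is no shared key, and the user must recover the state exactly at every reception. The user and the eavesdropper have independent i.i.d. packet drop channels, with success probabilities $p_u,p_e\in(0,1)$.

For $p_e\ge p_u$, we find the exact infimum of the probability that secrecy fails when the feedback can take $M$ values. It is of order $M^{-\alpha}$, where $\alpha=\log p_e/\log p_u$. With a fixed number $m$ of acknowledgments in $k$ slots, we find it up to a factor $1+o(1)$, and it is of order $k^{-\alpha m}$. For all $p_u,p_e$, we find the exact failure exponent at a given average acknowledgment rate. Secrecy with probability one is possible with almost surely finitely many acknowledgments if and only if $p_e<p_u$, and never with a bounded number. The lower bounds cover nonlinear, randomized and interactive codes, and linear codes match them.

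## I. Introduction

A wireless sensor that reports the state of a plant may be overheard. Tsiamis, Gatsis and Pappas [1] showed that packet drops and unstable dynamics together give a remedy. Their State-Secrecy Code describes the current state relative to the last acknowledged one. Once the eavesdropper misses a packet that the user receives, which they call the critical event, her error diverges. The user's estimate remains optimal. The approach was developed further in [2].

The code has two costs. Every reception must be acknowledged, and protection begins at a random time, a caveat raised in [1, Sec. III]. On independent channels, the critical event is still missing after $k$ slots with probability $(1-p_u(1-p_e))^k$, and after $m$ acknowledgments with probability $p_e^m$. We ask how far any code can improve these figures.

Earlier control-theoretic work removes the feedback and gives up something else. Random withholding [3] degrades the user, needs $p_u>p_e$, and gives secrecy only in expectation. The schemes of Kennedy et al. [4] and Hu et al. [5] use a secret arranged in advance.

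In information theory, public feedback is known to help against a better eavesdropper [6]. Key rates under limited communication are studied in [7], [8], and secrecy capacities of erasure channels with full acknowledgments in [9]. Those works count secret bits. In the setting of [1], one hidden vector suffices, and the user may never be wrong. What matters is the probability that nothing is hidden. To our knowledge, its dependence on the amount of feedback has not been determined.

Section II gives the model, with direct state measurements, independent i.i.d. channels, unrestricted packet length and no key. Section III treats finite feedback, and Section IV treats average rates and secrecy with probability one. Our contributions are the following.

- For $p_e\ge p_u$, a scalar recursion gives the exact optimal failure probability with $M$ possible feedback sequences (Theorem 1).
- For $p_e\ge p_u$, each of $m$ acknowledgments sent within $k$ slots can reduce the failure probability by a factor of order $(k/m)^\alpha$, and no more (Theorem 2).
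- The exponent of [1] is optimal, but its acknowledgment rate is not. We find the optimal exponent at every average rate (Theorem 3).
- We decide when perfect secrecy is possible with finitely many acknowledgments (Theorem 4).

Section V contains numerical examples and Section VI concludes. The proofs are in the Appendices.

## II. Problem formulation

### A. Dynamical system model

The plant is
$$x_{t+1}=Ax_t+w_{t+1},\qquad x_t\in\mathbb R^n .$$
The initial state and the noises are independent zero-mean Gaussian vectors, and $w_t$ has covariance $Q\succ0$. The spectral radius $\rho=\rho(A)$ exceeds one. The sensor observes $x_t$, and all parameters are public.

### B. Channel model

In slot $t$ the sensor sends a packet $z_t$, a real vector of any finite dimension. The user receives it if $\gamma_{u,t}=1$, and the eavesdropper if $\gamma_t=1$. Write
$$X=\{t:\gamma_{u,t}=1\},\qquad Y=\{t:\gamma_t=1\},$$
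and let $X_k,Y_k$ be the intersections of these sets with $\{0,\dots,k-1\}$.

**Assumption 1.** The sequences $(\gamma_{u,t})$ and $(\gamma_t)$ are i.i.d., with means $p_u,p_e\in(0,1)$. They are independent of each other and of all other sources of randomness.

Only Proposition 1 departs from this assumption.

At the end of slot $t$, the user either sends an acknowledgment ($f_t=1$) or stays silent ($f_t=0$). The sensor and the eavesdropper both observe $f_t$. Whereas [1] sets $f_t=\gamma_{u,t}$, we allow an acknowledgment in any slot and leave its meaning to the code.

### C. Encoder definition

The sensor and the user have independent private random seeds, independent of the plant. A *code* consists of public measurable rules. They give $z_t$ as a function of $x_{0:t}$, $f_{0:t-1}$ and the sensor's seed. They give $f_t$ as a function of the user's seed and of her channel outputs up to time $t$. In particular, the feedback may depend on the contents of the packets.

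### D. MMSE estimation

Let $P_{u,t}$ be the conditional covariance of $x_t$ given the user's seed and channel outputs up to time $t$. Let $P_t$ be the conditional covariance given the eavesdropper's channel outputs up to time $t$ and $f_{0:t}$. None of the results changes if the eavesdropper is also told the user's outcomes, as in [1].

### E. Problem

**Definition 1.** A code is *admissible* if, almost surely, $P_{u,t}=0$ whenever $\gamma_{u,t}=1$. Its *failure probability* is
$$1-\mathbb P(\operatorname{tr}P_t\to\infty).$$

Perfect secrecy in the sense of [1] means admissibility together with failure probability zero.

**Problem.** Find the infimum of the failure probability over admissible codes under each of the following restrictions.

- $F_M$: the whole sequence $(f_t)_{t\ge0}$ takes at most $M$ values.
- $F(k,m)$: at most $m$ acknowledgments are sent, all before slot $k$.
- $\bar F(k,r)$: all acknowledgments are sent before slot $k$, and their expected number is at most $rk$.

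## III. Secrecy with finite feedback

The user need not say which packets she has. It is enough to name a property of her receptions that the eavesdropper is unlikely to share. The sensor then masks the state with a key that can be recovered only by a receiver with that property. The following code does this with a Gaussian version of the secret sharing scheme of Benaloh and Leichter [10].

**Definition 2 (Report code).** Fix disjoint nonempty finite blocks of slots $B_j$, times $k_j>\max B_j$, and maps $\tau_j$ defined on the subsets of $B_j$. The feedback depends only on the user's outcomes, and it conveys the *report* $\tau_j(X\cap B_j)$ before slot $k_j$.

The sensor draws independent keys $\kappa_j\sim\mathcal N(0,I_n)$ and pads $v_{s,S}\sim\mathcal N(0,2^{|B_j|}I_n)$, for $s\in S\subseteq B_j$. Packet $t$ contains:

1. the masked state $x_t-\sum_{j:k_j\le t}A^{t-k_j}\kappa_j$;
2. all pads $v_{t,S}$;
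3. the vectors $\kappa_j+\sum_{s\in S}v_{s,S}$, for every $j$ with $k_j\le t$ and every $S\subseteq B_j$ such that $\tau_j(S)$ equals the report. ⋄

The critical event has an analogue for an arbitrary code. Let $\theta$ collect the plant trajectory and both seeds. For $S\subseteq\{0,\dots,k-1\}$, let $\tau_{\theta,k}(S)$ be the feedback $f_{0:k-1}$ that results when $X_k=S$.

**Definition 3 (Imitation event).** The imitation event at time $k$ is
$$\mathcal D_k=\{\tau_{\theta,k}(S)=\tau_{\theta,k}(X_k)\text{ for some }S\subseteq Y_k\}.$$

On this event, a user holding only intercepted packets could have sent the same feedback. For the code of [1], $\mathcal D_k$ says exactly that no critical event occurred before $k$.

**Example 1.** Here is a simpler variant with one acknowledgment and short packets. The sensor sends $(x_t,v_t)$ with independent standard Gaussian pads. The user acknowledges at the first time $s$ at which she has received $L$ packets in a row. Afterwards the sensor sends
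$$x_t-A^{t-s-1}(v_{s-L+1}+\dots+v_s).$$
The eavesdropper holds all $L$ pads with probability $p_e^L$. The mean waiting time is of order $p_u^{-L}$. Thus this probability decays as the waiting time to the power $-\alpha$, where
$$\alpha=\frac{\log p_e}{\log p_u}.\qquad\diamond$$

To state the exact optimum, let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli($p$) variables and put
$$G_p(\lambda)=\mathbb P\Big(\sum_{i\ge1}(1-\xi_i)2^{-i}\le\lambda\Big).$$
This is a continuous increasing bijection of $[0,1]$, singular unless $p=1/2$. Define $\varphi=G_{p_e}\circ G_{p_u}^{-1}$ and
$$V_1=1,\qquad V_{M+1}=\min_{0\le\pi\le1}\big\{\pi\varphi(\pi)+(1-\pi)V_M\big\}.\tag{1}$$

**Theorem 1 (Finite feedback).** Let Assumption 1 hold. If $p_e\ge p_u$, then for every $M\ge1$,
$$F_M=V_M,\qquad M^{-\alpha}\le V_M\le\frac4{p_e}M^{-\alpha}.\tag{2}$$
If $p_e<p_u$, then $F_M=0$ for every $M\ge2$. In both cases report codes approach the infimum. ⋄

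When $p_e=p_u$, the function $\varphi$ is the identity. Then $V_{M+1}=V_M-V_M^2/4$, so $V_M\sim4/M$.

The theorem rests on two lemmas, which reduce the design of a code to a problem about set systems.

**Lemma 1 (Imitation).** For every admissible code, $P_k=0$ almost surely on $\mathcal D_k\cap\{\gamma_k=1\}$. The events $\mathcal D_k$ decrease in $k$, and the failure probability is at least $\lim_k\mathbb P(\mathcal D_k)$. ⋄

**Lemma 2 (Protection).** Report codes are admissible. Suppose that, for some $j$, no $S\subseteq Y\cap B_j$ satisfies $\tau_j(S)=\tau_j(X\cap B_j)$. Then
$$\operatorname{tr}P_t\ge c\,\rho^{2(t-k_j)}\quad\text{for all }t\ge k_j,$$
where $c=(2+\|Q^{-1}\|)^{-1}$. ⋄

**Remark 1.** Lemma 2 gives the same growth as [1, Theorem 1]. Lemma 1 gives exact recovery by the eavesdropper. Our results therefore hold for any notion of failure between these two extremes. Report codes send the state openly until the first key is activated, and their packets can be long.

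Independence of the two channels can be dropped when they are equally good.

**Proposition 1 (Correlated channels).** Let the pairs $(\gamma_{u,t},\gamma_t)$ be i.i.d. and independent of $\theta$, with $p_u=p_e=p\in(0,1)$ and
$$p^2\le\mathbb P(\gamma_{u,t}=\gamma_t=1)<p .$$
Then $1/M\le F_M\le4/(M+3)$. ⋄

Thus an equally good eavesdropper who hears almost every packet that the user hears gains nothing over an independent one, provided the blocks may be long.

### A. Acknowledgments before a deadline

Theorem 1 places no limit on time. The next result shows that, for a fixed number of acknowledgments, the optimum is asymptotically determined by the number of ways to place them.

**Theorem 2 (Deadline).** Let Assumption 1 hold, with $p_e\ge p_u$.

(i) For fixed $m\ge1$ and $k\to\infty$,
$$F(k,m)=(1+o(1))\,V_{\binom km}.$$
In particular, $F(k,m)\sim4\,m!/k^m$ when $p_e=p_u$.

(ii) There is a constant $C=C(p_u,p_e)$ such that, for all $1\le m\le k$,
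$$\Big(\frac m{ek}\Big)^{\alpha m}\le F(k,m)\le\Big(\frac{Cm}k\Big)^{\alpha m}.$$

The upper bounds are achieved by report codes with all $k_j\le k$. ⋄

## IV. Acknowledgment rates and perfect secrecy

Logarithms are natural. Let $h$ be the binary entropy and $D$ the binary relative entropy. Put $g(a)=D(a\|p_e)$ for $a\ge p_e$, and $g(a)=0$ otherwise. For $0\le w\le p_u$, set $\beta=(p_u-w)/(1-w)$ and
$$\begin{aligned}
R(w)&=h(w)-p_u\,h(w/p_u)=h(p_u)-(1-w)h(\beta),\\
\Psi(w)&=w\log(1/p_e)+(1-w)g(\beta).
\end{aligned}$$
The function $R$ increases strictly from $0$ to $h(p_u)$. It is the information needed per slot to name a set of received packets of density $w$. The eavesdropper holds that set, and as many other packets as the user, with exponent $\Psi(w)$.

Let $w_r$ be the largest $w\in[0,p_u]$ with $R(w)\le h(r)$. Let
$$E_0=-\log\big(1-p_u(1-p_e)\big)$$
be the exponent of the waiting time for the critical event of [1].

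**Theorem 3 (Average rate).** Under Assumption 1, for every $0<r\le1/2$,
$$\lim_{k\to\infty}-\frac1k\log\bar F(k,r)=E(r):=\min\{E_0,\Psi(w_r)\}.$$
Moreover, $\bar F(k,r)\ge e^{-kE(r)}$ for every $k$. Report codes with all $k_j\le k$ achieve the exponent. ⋄

Strict concavity of the logarithm gives $\Psi(p_u)>E_0$. Hence $E(r)$ reaches $E_0$ at a threshold $r^*<\min\{p_u,1-p_u\}$. No amount of feedback gives a larger exponent. The threshold is zero exactly when $g(p_u)\ge E_0$.

**Remark 2.** The lower bounds of Theorems 2 and 3 are proved for $\mathbb P(\mathcal D_k)$. They therefore also apply to codes that respect the budget during the first $k$ slots and continue to acknowledge later. For such codes they bound $\mathbb P(P_k=0\mid\gamma_k=1)$ from below.

Finally, we return to secrecy with probability one. Let $N=\sum_tf_t$ be the total number of acknowledgments.

**Theorem 4 (Perfect secrecy).** Let Assumption 1 hold.

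(i) No code for which $N$ is bounded by a constant achieves perfect secrecy.

(ii) If $p_e\ge p_u$, perfect secrecy requires $N=\infty$ almost surely. It can be achieved with acknowledgments confined to any prescribed infinite set of slots.

(iii) If $p_e<p_u$, then for every $\epsilon>0$ some report code achieves perfect secrecy with $\mathbb EN\le\epsilon$. ⋄

## V. Numerical examples

Take $p_u=0.8$ and $p_e=0.9$, so that $\alpha\approx0.472$, and ask for failure probability $10^{-3}$. Reporting each outcome, as in [1], takes 83 feedback bits. By (2), 26 bits suffice, given long enough blocks, and no admissible code succeeds with 21.

The first simulation in [1] has independent channels with $p_u=0.9$ and $p_e=0.6$. Here $E_0\approx0.446$, and solving $\Psi(w)=E_0$ gives $w\approx0.874$ and $r^*\approx0.073$. The code of [1] acknowledges at rate $0.9$. Signalling losses instead of receptions would use rate $0.1$.

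The second simulation in [1] uses a channel with $p_u=p_e=0.8$ and joint success probability $0.7$. Reporting $b$ outcomes leaves probability $0.9^b$ of no critical event. With direct state measurements on this channel, Proposition 1 places the optimum for $b$ bits between $2^{-b}$ and $4\cdot2^{-b}$.

## VI. Conclusion

If the user must decode at every reception, secrecy is possible only after she has sent feedback that the eavesdropper could not have imitated. On independent memoryless channels, this principle determines the optimal use of finite feedback, of a few timed acknowledgments, and of a given average rate. We have not determined the exact optimum for general correlated channels, for channels with memory, or for packets of restricted length.

## Appendix A. Estimation lemmas

Both proofs remain valid under the hypotheses of Proposition 1.

### A. Proof of Lemma 1

The eavesdropper simulates a user who is consistent with the public feedback. Attacks of this kind are standard for key agreement [11].

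Write $\theta=(\omega,\nu)$, where $\nu$ is the user's seed, and fix $k$. For $f\in\{0,1\}^k$ and $t\le k$, let $z_t(\omega,f)$ be the packet sent when the earlier feedback agrees with $f$. For $S\subseteq\{0,\dots,k-1\}$, let $\mathcal S(S,f,z_S)$ be the set of seeds for which a user who receives exactly the packets $z_S$ produces $f$. Induction on time gives
$$\tau_{\theta,k}(S)=f\iff\nu\in\mathcal S\big(S,f,z_S(\omega,f)\big).\tag{3}$$
Call $(S,f)$ *plausible* if this set of seeds has positive probability. Plausibility depends only on $S$, $f$ and $z_S$. There are finitely many pairs, so by Fubini's theorem, for almost every $\theta$, all pairs $(S,\tau_{\theta,k}(S))$ are plausible.

The event $X_{k+1}=S\cup\{k\}$ has positive probability and is independent of $\theta$. By admissibility, the user's estimate $\hat x(S,z_S,z_k,\nu)$ on this event equals $x_k$ for almost every $\theta$. Apply (3) and Fubini's theorem again. For almost every $\omega$ and every plausible $(S,f)$, the state $x_k$ is the average of $\hat x(S,z_S,z_k,\nu)$ over $\nu\in\mathcal S(S,f,z_S)$. This average is a function of $(S,f,z_S,z_k)$.

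The eavesdropper can check whether $\gamma_k=1$ and some $S\subseteq Y_k$ is plausible with the observed feedback. If so, she computes $x_k$, and hence $P_k=0$. The check succeeds almost surely on $\mathcal D_k\cap\{\gamma_k=1\}$.

By causality, a witness $S$ for $\mathcal D_{k+1}$ restricts to a witness for $\mathcal D_k$. Since $Y$ is almost surely infinite, $P_k=0$ infinitely often on $\bigcap_k\mathcal D_k$. ∎

### B. Proof of Lemma 2

The user holds every pad $v_{s,S}$ with $S=X\cap B_j$. From any received packet she therefore recovers all active keys, and then $x_t$.

Given the channel outcomes, the eavesdropper observes a linear function $H\zeta$ of the Gaussian vector $\zeta$ formed by the initial state, the noises, the keys and the pads. She knows $H$, because it is determined by her outcomes and the feedback. Normalize $\zeta$ to be standard Gaussian. Its conditional covariance is then the orthogonal projection onto $\ker H$. In particular, it dominates $\Delta\Delta'/|\Delta|^2$ for every nonzero $\Delta\in\ker H$.

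Fix $t\ge k_j$ and a unit vector $y$ with $|A^{t-k_j}y|\ge\rho^{t-k_j}$. Perturb $w_{k_j}$ and $\kappa_j$ by $y$. Every set $S$ in the reported class contains a slot $s\notin Y$. For one such slot, perturb $v_{s,S}$ by $-y$.

No intercepted packet changes, while $x_t$ changes by $A^{t-k_j}y$. At most $2^{|B_j|}$ pads are perturbed, so the normalized perturbation has $|\Delta|^2\le\|Q^{-1}\|+2$. The bound follows. ∎

## Appendix B. Proofs of results

Write $p=p_u$ and $q=p_e$. Let $\mu_p$ be the law of a random subset of a finite set that contains each element independently with probability $p$.

For a map $\tau$ on the subsets of a block, let $U_i$ be the family of sets that contain a member of $\tau^{-1}(i)$. With $X,Y$ restricted to the block, put
$$\delta(\tau)=\mathbb P(Y\in U_{\tau(X)}).$$
Then $\mathbb P(\mathcal D_k\mid\theta)=\delta(\tau_{\theta,k})$. By Lemma 2, a report code fails with probability at most $\prod_j\delta(\tau_j)$.

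Every finite reception pattern has positive probability. Thus an almost sure restriction on the feedback holds, for almost every $\theta$, for all finite patterns at once. In particular, if there are no acknowledgments from slot $k$ on, then $\mathcal D_t=\mathcal D_k$ almost surely for $t\ge k$.

### A. Increasing families

A family is *increasing* if it is closed under taking supersets. We use three classical facts about finite ground sets.

- **Harris's inequality** [12, Thm. 2.4]. For increasing families $U_j$, we have $\mu_p(\bigcap_jU_j^c)\ge\prod_j(1-\mu_p(U_j))$.
- **The power inequality** [12, Thm. 2.38]. If $U$ is increasing and $q\ge p$, then $\mu_q(U)\ge\mu_p(U)^\alpha$.
- **The Kruskal–Katona theorem** [13]. Order sets lexicographically, with $S$ before $T$ if $\min(S\triangle T)\in S$. Among families of a given number of $a$-subsets of $\{1,\dots,K\}$, an initial segment has the fewest supersets of size $b$, for each $b\ge a$.

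For $\lambda\in[0,1]$ a multiple of $2^{-d}$, define
$$L_\lambda=\Big\{\xi\in\{0,1\}^d:\sum_{i\le d}(1-\xi_i)2^{-i}<\lambda\Big\}.$$
This family is increasing, and $\mu_p(L_\lambda)=G_p(\lambda)$. The next lemma is due to Ellis, Keller and Lifshitz [14]. We include the argument.

**Lemma 3.** If $U$ is increasing and $q\ge p$, then $\mu_q(U)\ge\varphi(\mu_p(U))$.

*Proof.* Assume $\mu_p(U)>0$, and take a dyadic $\lambda$ with $G_p(\lambda)<\mu_p(U)$. Extend $U$ and $L_\lambda$ to $K$ coordinates by ignoring the new ones. Put $a=\lfloor pK\rfloor$ and $b=\lfloor qK\rfloor$. As $K\to\infty$, the densities of each family among $a$-sets and $b$-sets tend to its $\mu_p$- and $\mu_q$-measures.

For large $K$, the family $U$ thus has more $a$-sets than $L_\lambda$. The $a$-sets of $L_\lambda$ form an initial segment. Once $a\ge d$, their supersets of size $b$ are exactly the $b$-sets of $L_\lambda$. By Kruskal–Katona, $U$ has at least as many $b$-sets as $L_\lambda$. Hence $\mu_q(U)\ge G_q(\lambda)$. Now let $G_p(\lambda)\uparrow\mu_p(U)$. ∎

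For $q\ge p$ we also have
$$\pi^\alpha\le\varphi(\pi)\le\pi^\alpha/q.\tag{4}$$
The left side follows from the power inequality for $L_\lambda$ and continuity. The right side follows from monotonicity and $\varphi(p^L)=q^L$ for integers $L\ge0$.

### B. Proof of Theorem 1

Let $q\ge p$. Unrolling (1) gives
$$V_M=\min\sum_{i=1}^Ms_i\,\pi_i\,\varphi(\pi_i),\qquad s_i=\prod_{j<i}(1-\pi_j),\tag{5}$$
where the minimum is over $\pi_i\in[0,1]$ with $\pi_M=1$.

*Lower bound.* Let $\tau$ have $M$ classes, some possibly empty. Order them so that $\pi_i=\mu_p(U_i)$ is nondecreasing. The class of the empty set generates all sets, so $\pi_M=1$.

Let $I$ be the first $i$ with $X\in U_i$. Then $I\le\tau(X)$. Independence of $X$ and $Y$, together with Lemma 3, gives
$$\delta(\tau)\ge\mathbb E\varphi(\pi_I)=\sum_{i=1}^M\big(\varphi(\pi_i)-\varphi(\pi_{i-1})\big)\mathbb P(I\ge i),$$
where $\pi_0=0$. Harris's inequality gives $\mathbb P(I\ge i)\ge s_i$. Summing by parts,
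$$\delta(\tau)\ge\sum_is_i\pi_i\varphi(\pi_i)\ge V_M.\tag{6}$$
Apply this to each $\tau_{\theta,k}$ and use Lemma 1 to obtain $F_M\ge V_M$.

*Upper bound.* Approximate a minimizer of (5) by numbers $\pi_i=G_p(\lambda_i)$, with $\lambda_i$ dyadic and $\lambda_M=1$. Place the families $L_{\lambda_i}$ on disjoint sets of slots in one block. The user reports the first $i$ for which her pattern belongs to $L_{\lambda_i}$. Since these families are increasing, $\delta(\tau)$ is at most the sum in (5). Continuity gives $F_M\le V_M$.

*Estimates.* The numbers $a_i=s_i\pi_i$ sum to one and satisfy $a_i\le\pi_i$. By (4) and convexity, $V_M\ge\sum_ia_i^{1+\alpha}\ge M^{-\alpha}$.

For the other estimate, use induction and take $\pi=2/(M+1)$ in (1). Since $\alpha\le1$,
$$V_{M+1}\le\frac4q(M+1)^{-\alpha}\Big(\frac1{M+1}+1-\frac1M\Big)\le\frac4q(M+1)^{-\alpha}.$$

Finally, if $q<p$, the user reports whether she received at least a fraction $(p+q)/2$ of a block. The law of large numbers gives $\delta(\tau)\to0$ as the block grows. ∎

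### C. Proof of Theorem 2

*Properties of the recursion.* Fix a minimizer $\pi$ at each stage $j$ of (1). Since $V_{j+1}<V_j$, it satisfies $\pi^\alpha\le\varphi(\pi)<V_j$. As $V_1=1$ and $V_j\le V_2<1$ for $j\ge2$, all these minimizers are bounded by some $\bar\pi<1$. Also,
$$0\le1-V_{j+1}/V_j\le V_j^{1/\alpha}=O(1/j).$$
Consequently $V_{M'}/V_M\to1$ whenever $M\to\infty$ and $M'/M\to1$.

*Lower bounds.* There are $\sum_{j\le m}\binom kj$ possible feedback words. This number is at most $(ek/m)^m$, and it is asymptotic to $\binom km$ for fixed $m$. Both lower bounds follow from (6) and (2).

*Upper bound in (i).* The rule of Theorem 1 uses too many slots, so we let its families share slots. Put $b=\lceil\sqrt k\rceil$ and $M=\binom{k-b}m$. The block consists of the first $b$ slots. The positions of $m$ acknowledgments in the remaining slots convey the report. It suffices to find a rule with $M$ values on this block such that $\delta(\tau)\le(1+o(1))V_M$.

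Take the minimizer of (5) given by the fixed minimizers above. Round each $\lambda_i=G_p^{-1}(\pi_i)$ down to a multiple of $2^{-d}$. With $d=O(\log M)$, every $\pi_i$ and $\varphi(\pi_i)$ changes by at most $M^{-4}$. The sum in (5) is affine in each of these $2M$ numbers and takes values in $[0,1]$, so it changes by at most $2M^{-3}$. From now on $\pi_i$ and $s_i$ refer to the rounded values.

For each $i$, independently, sample $d$ slots of the block uniformly with replacement. Let $W_i$ be the increasing family of patterns whose readings at these slots belong to $L_{\lambda_i}$. The user reports the first $i$ with $X\in W_i$.

By Hoeffding's inequality, except with probability $o(1/M)$, the empirical frequencies of the four outcome pairs in the block are within factors $1\pm b^{-1/3}$ of their means. Fix such a pair $(X,Y)$. Over the sampling, the families $W_i$ are independent, and
$$\mathbb P(X\in W_i)\ge(1-\eta)\pi_i,\qquad\mathbb P(X,Y\in W_i)\le(1+\eta)\pi_i\varphi(\pi_i),$$
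where $\eta=O(db^{-1/3})$.

Put $\eta'=\eta/(1-\bar\pi)$. For $\pi\le\bar\pi$,
$$1-(1-\eta)\pi\le(1-\pi)(1+\eta'\pi)\le(1-\pi)^{1-\eta'}.$$
For large $k$ we also have $s^{1-\eta'}\le M^{4\eta'}(s+M^{-4})$ on $[0,1]$. The average of $\delta(\tau)$ over the sampling is therefore at most
$$\begin{aligned}
&(1+\eta)\sum_is_i^{1-\eta'}\pi_i\varphi(\pi_i)+o(1/M)\\
&\qquad\le(1+\eta)M^{4\eta'}\big(V_M+3M^{-3}\big)+o(1/M).
\end{aligned}$$
This is $(1+o(1))V_M$, because $\eta'\log M\to0$ and $V_M\ge1/M$. Some fixed sampling does at least as well.

*Upper bound in (ii).* By the case $m=1$, there is a constant $C_1$ such that any window of $\ell\ge1$ slots supports a rule with at most one acknowledgment and $\delta(\tau)\le C_1\ell^{-\alpha}$. Use $m$ disjoint windows of length $\lfloor k/m\rfloor\ge k/(2m)$ and multiply the bounds. ∎

### D. Proof of Proposition 1

Let $p_{11}$ be the joint success probability. The joint probability matrix for one slot is
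$$\mu\mu'+(p_{11}-p^2)\,uu',\qquad\mu=(1-p,p)',\quad u=(1,-1)'.$$
Both terms are positive semidefinite. Expanding the tensor power shows that $\mathbb P(X,Y\in\mathcal A)\ge\mu_p(\mathcal A)^2$ for every family $\mathcal A$. Hence $\delta(\tau)\ge\mathbb P(\tau(X)=\tau(Y))\ge1/M$, and Lemma 1 gives the lower bound.

For the upper bound we use the tribes families of Ben-Or and Linial [15], a standard example of noise sensitivity [16]. Given $\pi<1$, take $T=\lfloor-p^{-L}\log(1-\pi)\rfloor$ disjoint groups of $L$ slots. Let $W$ consist of the patterns that contain a whole group. As $L\to\infty$, we have $\mu_p(W)\to\pi$. Since $p_{11}<p$,
$$\mathbb P(X,Y\notin W)=(1-2p^L+p_{11}^L)^T\to(1-\pi)^2.$$
Thus $\mathbb P(X,Y\in W)\to\pi^2$.

Use these families in place of $L_{\lambda_i}$, for $i<M$, in the construction for Theorem 1. This gives $F_M\le V_M$ with $\varphi(\pi)=\pi$. In that case $1/V_{M+1}\ge1/V_M+1/4$, so $V_M\le4/(M+3)$. ∎

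### E. Proof of Theorem 3

*Lower bound on failure.* The event $X_k\subseteq Y_k$ implies $\mathcal D_k$, so $\mathbb P(\mathcal D_k)\ge e^{-kE_0}$ for every code.

For the second bound, let $f=f_{0:k-1}$ and
$$a_t=\mathbb P(\gamma_{u,t}=1\mid\theta,f,X_t),\qquad t<k.$$
Concavity of $h$ gives $H(f)\le kh(r)$. Hence
$$\sum_{t<k}\mathbb Eh(a_t)=H(X_k\mid\theta,f)\ge k\big(h(p)-h(r)\big).$$

Enlarge $X_k$ to a set $Z$ by adding each missing slot $t$ with probability $(q-a_t)^+/(1-a_t)$, using fresh randomness. Given $\theta$, $f$ and the past of both sets, slot $t$ belongs to $Z$ with probability $\max\{a_t,q\}$.

The conditional law of $Z$ given $(\theta,f)$ is supported on the family $U_f$ associated with $\tau_{\theta,k}$. Its relative entropy from $\mu_q$ is therefore at least $-\log\mu_q(U_f)$. Jensen's inequality, the chain rule and convexity of relative entropy yield
$$-\log\mathbb P(\mathcal D_k)\le\mathbb E\big[-\log\mu_q(U_f)\big]\le\sum_{t<k}\mathbb Eg(a_t).$$

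Choose $t$ uniformly at random and put $a=a_t$. It remains to show that
$$\mathbb Ea=p,\quad\mathbb Eh(a)\ge h(p)-h(r)\quad\Longrightarrow\quad\mathbb Eg(a)\le\Psi(w_r).\tag{7}$$
If $w_r=p$, this follows from the convexity bound $g(a)\le a\log(1/q)$.

Otherwise, write $w=w_r$. Let $a^*$ equal $1$ with probability $w$ and $\beta>0$ with probability $1-w$. It satisfies both constraints of (7) with equality, and $\mathbb Eg(a^*)=\Psi(w)$. It suffices to find $\lambda\ge0$ and an affine function $\ell\ge g+\lambda h$, with equality at $\beta$ and $1$. Indeed, then
$$\mathbb Eg(a)\le\ell(p)-\lambda\mathbb Eh(a)\le\ell(p)-\lambda\mathbb Eh(a^*)=\Psi(w).$$

*Case I: $\beta\ge q$.* Take $\lambda=1$ and let $\ell$ be the tangent to $h$ at $q$. Then $g+h=\ell$ on $[q,1]$, and $g+h=h\le\ell$ on $[0,q]$.

*Case II: $\beta<q$.* Take $\lambda=\log q/\log\beta\in(0,1)$ and let $\ell$ be the tangent to $\lambda h$ at $\beta$. The inequality holds on $[0,q]$ by concavity. It is an equality at $1$, since $\ell(1)=\lambda\log(1/\beta)=g(1)$. On $[q,1]$ the function $g+\lambda h$ is convex, so the inequality holds there too.

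This proves (7).

*Upper bound on failure.* Fix $0<w<w_r$, and choose $r'\in(0,r)$ with $R(w)<h(r')$. Take blocks of a large length $b$ and put $j=\lfloor wb\rfloor$. Call a size $s$ typical if $|s-pb|\le b^{2/3}$.

For each typical $s$, sample $\lceil b\binom bj/\binom sj\rceil$ independent uniform $j$-sets. A given $s$-set contains none of them with probability at most $e^{-b}$. By the union bound, we can fix a list of this length such that every $s$-set contains a listed set.

If the user's pattern has a typical size, she reports that size and a listed subset of the pattern. Otherwise she reports the whole pattern. There are at most $e^{b(R(w)+o(1))}$ reports of the first kind, and at most $2^b$ reports are used in all. Encode them by distinct binary words of length $b$, giving those of the first kind weight at most $r'b$. The word is sent during the next block. Its expected weight is at most $r'b+o(b)\le rb$.

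To imitate a report of the first kind, the eavesdropper needs the listed set and at least $s-j$ of the other $b-j$ packets. By Chernoff's bound this has probability at most $e^{-b(\Psi(w)-o(1))}$. To imitate one of the second kind, she needs the user's whole pattern. Thus
$$\delta(\tau)\le e^{-b(\Psi(w)-o(1))}+e^{-bE_0}.$$
The reports of $\lfloor k/b\rfloor-1$ blocks arrive before slot $k$. Multiply their bounds, and let $k\to\infty$, then $b\to\infty$, then $w\uparrow w_r$. ∎

### F. Proof of Theorem 4

(i) Consider an admissible code, and let $m$ be the essential maximum of $N$. For some $k$, with positive probability, all $m$ acknowledgments are sent before slot $k$ and the eavesdropper intercepts the first $k$ packets. On this event, the pattern $X_k$ with no further receptions produces the actual feedback forever, since neither run can acknowledge again. All events $\mathcal D_t$ then occur, and Lemma 1 applies.

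(ii) Suppose that an admissible code has $\mathbb P(N<\infty)>0$. There are countably many feedback sequences with finitely many acknowledgments, so one of them has probability $a>0$. Let $a_k(\theta)$ be the conditional probability of its first $k$ symbols given $\theta$. The power inequality and Jensen's inequality give
$$\mathbb P(\mathcal D_k)\ge\mathbb E\,a_k(\theta)^{1+\alpha}\ge a^{1+\alpha}$$
for all $k$. By Lemma 1, the failure probability is positive.

For the second assertion, make each prescribed slot a block and report its outcome. Each block has $\delta(\tau)=1-p(1-q)<1$, so the product of these numbers is zero.

(iii) Take consecutive blocks of lengths $b+1,b+2,\dots$. The user signals at the end of a block only if she received less than a fraction $(p+q)/2$ of it. With $c_1=(p-q)^2/2$, Hoeffding's inequality gives
$$\mathbb EN\le\sum_{j\ge1}e^{-c_1(b+j)},\qquad\delta(\tau_j)\le2e^{-c_1(b+j)}.$$
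The sum is at most $\epsilon$ for large $b$, and $\prod_j\delta(\tau_j)=0$. ∎
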